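# Learning Ordered Term Trees from One Example: Θ(n²) Nonadaptive Queries at Bounded Height, and Θ(log n) Pieces per Query in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give two lower bounds for exactly learning regular ordered tree patterns with internal structured variables from one positive example of size $n$, over at least two edge labels. First, a learner that fixes all its queries in advance needs $\Omega(n^2)$ membership or restricted subset queries, even for an example of height one. This is tight at every bounded height: $13\cdot 9^h n^2$ nonadaptive membership queries suffice at height $h$. Second, let $s\le\log_2(n+1)$ be the Strahler number of the example. In the worst case, even an adaptive learner must ask a query that cannot be assembled from fewer than $s/2$ pieces of the example, while $6s+2$ pieces always suffice. The latter bound yields nonadaptive learning in time $n^{O(\log n)}$ from examples of any height.

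## 1 Introduction

An HTML or XML document can be viewed as an ordered tree with labeled edges. A *term tree* describes a structure shared by such documents. It is an ordered tree containing variables, each of which joins a vertex to one or more consecutive children and may be replaced by any tree.

Matsumoto, Suzuki, Shoudai, Uchida and Miyahara [9] studied the class $\mathcal{OTT}_\Lambda$ of regular term trees over a label set $\Lambda$ with $|\Lambda|\ge2$. From one positive example of size $n$, their algorithm identifies the target with $n^2+n$ membership queries and $n$ restricted subset queries. For a subclass $z\mathcal{OTT}_\Lambda$, they obtain a bound of $n^2+2n$ membership queries alone. Their method shrinks the example one edge at a time. Its queries therefore depend on earlier answers, and they can differ from the example in linearly many places.

We ask how far these two features can be removed. A learner is *nonadaptive* if it submits all its queries in one batch, as is desirable when a person or a slow program supplies the answers. To measure how far a query strays from the example, we write trees as bracket words and count the *pieces* of the example needed to spell the query. We assume $|\Lambda|\ge2$ and show the following.

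- A nonadaptive learner needs $\Omega(n^2)$ queries in the worst case (Theorem 1). For an example of height $h$, a batch of $13\cdot9^hn^2$ membership queries suffices (Theorem 3). Thus, at bounded height, a quadratic bound as in [9] can be reached in polynomial time with no adaptivity, and is then optimal.
- For every $s\ge3$, some example of Strahler number $s$ and size less than $5\cdot2^s$ forces every learner to ask a query of at least $s/2$ pieces (Theorem 2). Queries of $6s+2$ pieces suffice for every example of Strahler number $s$. This gives a nonadaptive learner running in time $n^{O(s)}$ (Theorem 4).

The lower bounds hold for $z\mathcal{OTT}_\Lambda$ and allow both kinds of queries. The upper bounds hold for all of $\mathcal{OTT}_\Lambda$ and use only membership queries.

The obstacle to nonadaptive learning is that the target can match the example in many ways. A change to the example reveals nothing if some match avoids it. We construct contexts that force a chosen vertex of the target into a chosen place, and show that a short list computed from the example contains enough of them.

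Among related works, Matsumoto and Shinohara [8] learn string patterns from one positive example, and Matsumoto et al. [10] learn regular string patterns with linearly many adaptive queries. Our first lower bound uses such patterns, so it concerns nonadaptive learners only. Recent work on shuffle ideals [11] also proceeds by shrinking a positive word. Bshouty [4] and Fischlin [6] prove limits on parallel queries for other classes. Our piece count is an analogue of the local queries of Awasthi, Feldman and Kanade [3], who use Hamming distance. We borrow the use of contexts as tests from automata learning [1], leftmost embeddings from tree inclusion [7], and decomposition along a principal path from [5, 12].

Section 2 describes term trees and Section 3 the learning model. Section 4 proves the lower bounds, and Section 5 gives the algorithms.

## 2 Preliminaries

A *tree* is rooted and ordered, with edge labels in $\Lambda$. We fix distinct labels $a,b\in\Lambda$. The size $|T|$ is the number of vertices of $T$, and its height is denoted by $\mathrm{ht}(T)$. A *subtree* consists of a vertex and all its descendants.

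A *term tree* is obtained from a tree by choosing disjoint groups of consecutive siblings. For each group $u_1,\dots,u_k$ with parent $u$, the edges from $u$ to the group are replaced by a *variable* $[u,u_1,\dots,u_k]$. We call $u$ its *parent port* and the $u_i$ its *child ports*. To substitute a tree for this variable, identify its root with $u$, and identify $k$ of its non-root leaves, from left to right, with $u_1,\dots,u_k$.

All term trees here are *regular*, meaning that variables are substituted independently. The language $L(t)$ consists of the trees obtained by substituting for all variables of $t$. The class of all term trees is $\mathcal{OTT}_\Lambda$. In the subclass $z\mathcal{OTT}_\Lambda$, no vertex is both a parent port and a child port.

The *items* of a vertex $u$ are the edges to its children and the variables with parent port $u$, in their left-to-right order.

**Definition 1** A *match* of a term tree $t$ in a tree $T$ is a map $\varphi$ on vertices that sends root to root and has the following property. For every vertex $u$, the children of $\varphi(u)$ can be partitioned into consecutive nonempty *blocks*, one for each item of $u$ in order, so that:

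1. the block of an edge $\{u,v\}$ is $\{\varphi(v)\}$, and the two edge labels agree;
2. the child ports of a variable are sent, in left-to-right order, to pairwise incomparable vertices in or below its block.

The blocks record where the substituted trees are attached, so $T\in L(t)$ if and only if a match exists. A match preserves and reflects ancestry and left-to-right order. Let $t_u$ be the part of $t$ rooted at $u$. To *contract* a non-root vertex is to delete it and put its children, with their edge labels, in its place. The definition gives two facts.

- **(M1)** The subtree at $\varphi(u)$ belongs to $L(t_u)$. If it is replaced by another member of $L(t_u)$, there is a match that agrees with $\varphi$ except strictly below $u$.
- **(M2)** If a vertex outside the image of $\varphi$ is contracted, $\varphi$ remains a match.

We identify trees with balanced words. A single vertex is the empty word. A root whose children have edge labels $\lambda_1,\dots,\lambda_d$ and subtrees $G_1,\dots,G_d$ is
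$$\langle_{\lambda_1}G_1\rangle\cdots\langle_{\lambda_d}G_d\rangle .$$
A word $\langle_\lambda G\rangle$ is a *branch*, and its *top* is the root of $G$. Concatenating trees identifies their roots. In the word of a term tree, a child port opens with the special symbol $\langle_*$.

A *context* $D$ is a tree with a distinguished leaf $\square$, the *hole*. The tree $D[G]$ is obtained by identifying the hole with the root of $G$. Contexts are composed in the same way.

The *Strahler number* of a leaf is 1. For any other vertex it is the maximum over the children, increased by one if at least two children attain that maximum. The Strahler number $s$ of a tree is that of its root. A tree of size $n$ has $s\le\log_2(n+1)$.

## 3 Learning model

We use Angluin's query model [2] in the form adopted in [9]. There is an unknown *target* $t_*$, and a tree is *positive* if it belongs to $L(t_*)$. The learner receives one positive example $T$ of size $n$. A *membership query* asks whether a tree is positive. A *restricted subset query* asks whether $L(q)\subseteq L(t_*)$ for a term tree $q$, and includes membership queries as a special case.

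The learner *exactly identifies* $t_*$ if it outputs a term tree with the same language. It is *nonadaptive* if it chooses all queries after seeing $T$ and before receiving any answer.

**Definition 2** A *factor* of a word is a contiguous subword. A *reduced factor* is obtained from a factor by deleting the brackets that are unmatched within it. A *piece* is a factor of $T$, a reduced factor of $T$, or any single symbol. A query *has at most $k$ pieces* if its word is a concatenation of at most $k$ pieces.

Pieces may be repeated and reordered. For instance, contracting one vertex of $T$, or changing one label, gives a query with at most three pieces. For a context, we count the pieces on both sides of the hole.

## 4 Lower bounds for membership and restricted subset queries

A query *separates* two targets if it receives different answers for them.

**Theorem 1** *Let $|\Lambda|\ge2$ and let $n\ge5$ be odd. There is a tree of size $n$ and height one such that, with this tree as the example, every deterministic nonadaptive learner for $z\mathcal{OTT}_\Lambda$ asks at least $(n-1)(n-3)/32$ membership or restricted subset queries. A randomized nonadaptive learner with success probability at least $2/3$ asks at least a third as many in expectation.*

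*Proof.* The *row* of a term tree has one letter for each child of its root. The letter is $a$ or $b$ if the child is a leaf joined by an edge with that label, and is $*$ otherwise.

Write $n=2N+1$, and let $T$ have row $(ab)^N$. For $i,j\ge0$ with $i+j\le N-2$, and for $\lambda\in\{a,b\}$, let $t_{ij}^\lambda$ be the term tree of height one with row
$$(ab)^i\,{*}\,\lambda\,{*}\,(ab)^j,$$
where each $*$ is a variable. All these term trees belong to $z\mathcal{OTT}_\Lambda$ and match $T$.

For any term tree $q$, we have $L(q)\subseteq L(t_{ij}^\lambda)$ if and only if the row of $q$ is $(ab)^iM(ab)^j$, where $\lambda$ occurs in the *interior* of $M$, that is, at a position other than the first and last. For trees this follows from Definition 1. In general the condition is sufficient because substitution turns each run of stars into a nonempty word. It is necessary because $q$ has an instance with the same row, obtained by joining each child port to its parent by a path of two edges. Taking $M=aaa$ shows that $L(t_{ij}^a)\ne L(t_{ij}^b)$.

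Suppose that $q$ separates $t_{ij}^a$ and $t_{ij}^b$. Then $|M|\ge3$, and exactly one of $a,b$ occurs in the interior of $M$. Let $I$ and $J$ be maximal such that the row of $q$ begins with $(ab)^I$ and ends with $(ab)^J$.

If $I\ge i+2$, then $M(ab)^j$ begins with $abab$. Since $(ab)^j$ cannot begin with $b$, the word $M$ itself begins with $abab$. Its interior then contains both letters, a contradiction. Hence $i\in\{I-1,I\}$, and symmetrically $j\in\{J-1,J\}$.

Each query therefore separates at most four of the $N(N-1)/2$ pairs. A deterministic learner must separate them all. For a randomized learner, the success probabilities on the two members of a pair sum to at most one plus the probability of separating them. That probability is thus at least $1/3$, and summing over the pairs completes the proof. $\square$

The next bound places no restriction on adaptivity, on time, or on the number of queries.

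**Theorem 2** *Let $|\Lambda|\ge2$ and $s\ge3$. There is a tree $T$ of Strahler number $s$ and size less than $5\cdot2^s$ with the following property. It is a positive example of two term trees in $z\mathcal{OTT}_\Lambda$ with different languages, and no membership or restricted subset query with fewer than $s/2$ pieces separates them.*

*Proof.* Let $m_i$ be a path of $i$ edges labeled $b$, which serves as a marker for level $i$. Define
$$T_0=\langle_a\langle_a\rangle\rangle,\qquad
T_i=m_i\,\langle_a\ \langle_a\langle_aT_{i-1}\rangle\rangle\ \langle_aT_{i-1}\rangle\ \rangle\,m_i .$$
The two copies of $T_{i-1}$ lie at different depths. Define term trees, in which each variable has one child port, by
$$t_0=\langle_a\langle_*\rangle\rangle,\qquad t_i=m_i\,\langle_a\langle_*t_{i-1}\rangle\rangle\,m_i .$$
Define $t'_i$ by the same recursion starting from $t'_0=T_0$. These term trees belong to $z\mathcal{OTT}_\Lambda$, and $T_i\in L(t'_i)\subseteq L(t_i)$. The inclusion is strict, as is seen by replacing every variable of $t_i$ by an edge labeled $b$.

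Put $k=s-1$ and $T=T_k$. By induction, $T$ has Strahler number $k+1$ and size $10\cdot2^k-2k-7$. Let $q$ separate $t_k$ and $t'_k$. Then $L(q)\subseteq L(t_k)$ and $L(q)\not\subseteq L(t'_k)$.

We first determine the form of $q$. Replace each symbol $\langle_*$ of $q$ by $\langle_a\rangle\langle_a$, and take a match of $t_k$ in the resulting instance. Every parent port of $q$ now has two adjacent children with edge label $a$. It is therefore not the image of a marker vertex or of the root of any $t_i$ with $i\ge1$. So the edges leaving those images are edges of $q$. Consequently $q$ has nested subtrees $q=Q_k,\dots,Q_1$ with
$$Q_i=m_i\,\langle_aX_iQ_{i-1}Y_i\rangle\,m_i\quad(2\le i\le k),\qquad Q_1=m_1\langle_a\cdots\rangle m_1,$$
where the displayed brackets match each other.

For $i\ge2$, no proper subtree of $X_iQ_{i-1}Y_i$ equals $T_{i-1}$. Otherwise we could match $t'_{i-1}$ there, and every instance of $q$ would belong to $L(t'_k)$.

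Consider the following prefix and suffix of $Q_i$:
$$Z_i=m_i\,\langle_a\,X_i\,m_{i-1}\,\langle_a\ ,\qquad Z'_i=\ \rangle\,m_{i-1}\,Y_i\,\rangle\,m_i .$$
Fix a decomposition of $q$ into pieces. We claim that a boundary between pieces lies strictly inside $Z_i$ or $Z'_i$. Suppose instead that each lies within one piece. Note that in $T$ the word $m_j\langle_a$ occurs only at the start of a copy of $T_j$, and $\rangle m_j$ only at the end of one.

If one of the two pieces is a reduced factor, it is balanced, so it contains the whole branch $\langle_aX_iQ_{i-1}Y_i\rangle$. Reduction deletes nothing between matching brackets, so this branch occurs in $T$. Its subtree $Q_{i-1}$ begins with $m_{i-1}\langle_a$ and hence equals $T_{i-1}$, which was excluded.

Thus $Z_i$ and $Z'_i$ are factors of $T$. The word $Z_i$ leads from the start of a copy of $T_i$ into one of its two copies of $T_{i-1}$. It cannot lead into the second, since $X_i$ would then contain the first. Hence $X_i=\langle_a\langle_a$. Likewise, $Z'_i$ must start in the second copy, so $Y_i=\rangle$. But then $X_iQ_{i-1}Y_i$ is not balanced. This proves the claim.

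The words $Z_i,Z'_i$ are disjoint in $q$ from $Z_j,Z'_j$ when $|i-j|\ge2$. Each boundary thus serves at most two of the $k-1$ values of $i$, and there are at least $1+(k-1)/2=s/2$ pieces. $\square$

## 5 Learning using nonadaptive membership queries

We describe adaptive algorithms whose queries all belong to a list computable from $T$. Asking the whole list in advance makes them nonadaptive. From now on, $t_u$ is the part of $t_*$ rooted at $u$, and $L_u=L(t_u)$.

**Definition 3** A context $D$ is a *probe* for a vertex $u$ of $t_*$ if, for every tree $G$:

- **(P1)** if $G\in L_u$, then $D[G]$ is positive;
- **(P2)** every match of $t_*$ in $D[G]$ sends $u$ to a vertex of $G$.

A *witness* for $u$ is a tree in $L_u$ that has no proper subtree in $L_u$.

The context $\square$ is a probe for the root. Probes let us find witnesses as follows.

- **(W)** If $D$ is a probe for $u$, the tree $D[G]$ is positive, and $D[G']$ is negative for every proper subtree $G'$ of $G$, then $G$ is a witness for $u$.

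Indeed, some subtree of $G$ is in $L_u$ by (P2), and no proper one is by (P1).

Let $y$ be a non-root vertex of a tree $F$. Write $F_y$ for its subtree, $\lambda_y$ for its edge label, and $\hat F_y=\langle_{\lambda_y}F_y\rangle$ for its branch. Choose $\bar\lambda_y\in\{a,b\}\setminus\{\lambda_y\}$. Let $A(y)$ be the reduced prefix of $F$ before this branch, and $B(y)$ the reduced suffix after it. They consist of the vertices to the left and to the right of $y$, respectively.

Let $\mathcal S(F)$ contain the following seven trees for each ordered pair $(y,z)$ of non-root vertices, where $y=z$ is allowed:
$$A(y)\,\hat F_y\,B(z),\qquad A(y)\,F_y\,B(z),\tag{1}$$
$$A(y)\,\hat F_z\,B(z),\qquad A(y)\,F_z\,B(z),\tag{2}$$
$$A(y)\,\langle_{\bar\lambda_y}F_y\rangle\,B(z),\tag{3}$$
$$A(y)\,\langle_\mu\hat F_y\hat F_z\rangle\,B(z)\qquad(\mu=a,b).\tag{4}$$
Also define the context $E_{y,z}=A(y)\langle_{\lambda_y}\square\rangle B(z)$.

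**Lemma 1** *Let $D$ be a probe and $F$ a witness for $u$, and let $u_1,\dots,u_d$ be the children of $u$. From $F$ and the answers to $D[S]$ for $S\in\mathcal S(F)$, one can compute in polynomial time:*

1. *the number $d$, and vertices $y_j,z_j$ such that $D[E_{y_j,z_j}]$ is a probe for $u_j$ and $F_{y_j},F_{z_j}\in L_{u_j}$;*
2. *the items of $u$, including edge labels, with one exception. If $u$ is a child port and $d=2$, then variables $[u,u_1],[u,u_2]$ may be reported as $[u,u_1,u_2]$.*

*Proof.* We have $d=0$ if and only if $|F|=1$, so assume $d\ge1$. If $S$ has one of the forms (1)–(3), all its proper subtrees are proper subtrees of $F$. By (P2), every match of $t_*$ in $D[S]$ therefore sends $u$ to the root of $S$.

*Frames.* A branch $\langle_\lambda G\rangle$ *fits* $u_j$ if $G\in L_{u_j}$ and either $u_j$ is a child port or its edge has label $\lambda$. A pair of trees $(A,B)$ is a *frame* for $u_j$ if $t_u$ has a match in some $A\langle_\lambda G\rangle B$ that sends $u_j$ to the top of the middle branch. By (M1), every fitting branch can then serve as the middle branch. We call $A$ a *left frame* and $B$ a *right frame*.

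- **(F1)** If a match of $t_u$ in any tree sends $u_j$ to $y$, then the branch of $y$ fits $u_j$, and $(A(y),B(y))$ is a frame. This follows from (M2) by contracting the vertices strictly between the root and $y$.
- **(F2)** Any left frame and any right frame for $u_j$ form a frame. Use the first match to the left of $u_j$ and the second to its right. The block of the item containing $u_j$ takes its left part from the first match and its right part from the second.

Let $y_j$ be the first non-root vertex of $F$ in postorder whose branch fits $u_j$ and for which $A(y_j)$ is a left frame. Symmetrically, let $z_j$ be the last one in preorder whose branch fits $u_j$ and for which $B(z_j)$ is a right frame. They exist by (F1).

- **(F3)** In a tree beginning with $A(y_j)$, no match of $t_u$ sends $u_j$ into this prefix. If the prefix is followed by $F_{y_j}$ or by $\langle_\mu F_{y_j}\rangle$, no match sends $u_j$ to a non-root vertex of that copy of $F_{y_j}$ either. The mirror statement holds for $z_j$.

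To see this, note that each excluded vertex is a copy of a vertex $y$ preceding $y_j$ in postorder, with the same branch and the same $A(y)$. So (F1) would contradict the choice of $y_j$.

*The new probes.* The context $D[E_{y_j,z_j}]$ satisfies (P1) by (F2). Consider a match in $D[E_{y_j,z_j}[G]]$. Since $F$ is a witness, $u$ goes either into $G$ or to the root of $E_{y_j,z_j}$. In the first case $u_j$ also goes into $G$, and in the second it does so by (F3). This proves (P2).

*Finding $y_j$ and $z_j$.* Identify vertices with their postorder numbers. Call $(y,z)$ *good* if, inside $D$, the first tree of (1) is positive and the second is negative. The *score* of the pair is $(y,|B(z)|)$. Let $r_j$ be the least size of a right frame for $u_j$ of the form $B(z)$.

Suppose that $(y,z)$ is good, and take a match in the first tree. By (M2), the top of $\hat F_y$ is the image of a vertex, which must be a child $u_j$ of $u$. The score is then coordinatewise at least $(y_j,r_j)$.

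Conversely, let $B(z)$ be a right frame for $u_j$ of size $r_j$. For the pair $(y_j,z)$, the first tree is positive by (F2). In the second, $u_j$ cannot go into $A(y_j)F_{y_j}$ by (F3). It cannot go into $B(z)$, because (F1) would give a smaller right frame of the same form. So $(y_j,r_j)$ is the score of a good pair.

A frame for $u_{j+1}$ has an image of $u_j$ in its left part, so (F1) gives $y_j<y_{j+1}$. Similarly $r_j>r_{j+1}$. Hence the coordinatewise minimal scores of good pairs are exactly $(y_1,r_1),\dots,(y_d,r_d)$. They determine $d$ and the $y_j$. The queries (2) determine the $z_j$ symmetrically.

*Finding the items.* In query (3) for $(y_j,z_j)$, (F3) forces $u_j$ to the top of the middle branch. The answer is therefore positive exactly when $u_j$ is a child port. Otherwise its edge has label $\lambda_{y_j}$.

Now let $u_j$ and $u_{j+1}$ be child ports. We put them in one variable exactly when both queries (4) for $(y_j,z_{j+1})$ are positive. If they do share a variable, both queries are positive, by joining the left frame for $u_j$ and the right frame for $u_{j+1}$ as in (F2).

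Conversely, suppose that both are positive. A match sends $u$ either to the root of the tree (4) or to the top $w$ of its middle branch. In the first case, (F3) and the order of $u_j,u_{j+1}$ put both in the middle branch. They then use the same block, so they share a variable.

In the remaining case, $u$ goes to $w$ for both values of $\mu$, so $u$ is a child port. The tree $F_{y_j}$ has no proper subtree in $L_{u_j}$, since otherwise the child port $u_j$ could be moved down to it, contrary to (F3). The same holds for $F_{z_{j+1}}$ and $u_{j+1}$. Two incomparable vertices in one branch both lie strictly below its top, so $u_j$ and $u_{j+1}$ use different branches below $w$. They must go to the two tops. There is no room for another child, so $d=2$. Any error is therefore the stated exception. $\square$

**Note.** The exception never changes the language of a term tree. Given a match of the version with $[u,u_1,u_2]$, move the child port $u$ down to the lowest common ancestor of the images of $u_1$ and $u_2$. The children of that vertex can be split into the two required blocks. The other inclusion follows by merging two blocks. For distinct term trees with equal languages, see also [13].

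Define the *weight* of a tree by $\Phi(F)=3^{\mathrm{ht}(F)}|F|$. Let $F_{y,z}$ be whichever of $F_y,F_z$ has smaller weight, with ties going to $F_y$. Lemma 1 supplies two examples for each child, and the algorithm in Fig. 1 continues with the lighter one.

> **Algorithm** *VISIT*$(D,H)$;
> *Given*: A probe $D$ for a vertex $u$ and a tree $H\in L_u$;
> *Output*: The term tree $t_u$, up to the exception in Lemma 1;
> **begin**
> &emsp;Let $F$ be a smallest subtree of $H$ such that $D[F]$ is positive;
> &emsp;Compute $d$, the pairs $(y_j,z_j)$ and the items of $u$ by Lemma 1;
> &emsp;**for** $j:=1$ **to** $d$ **do** attach *VISIT*$(D[E_{y_j,z_j}],F_{y_j,z_j})$ at the $j$-th child;
> &emsp;**output** the resulting term tree;
> **end**

Figure 1: **Algorithm** *VISIT*

**Theorem 3** *Let $|\Lambda|\ge2$. Every term tree in $\mathcal{OTT}_\Lambda$ is exactly identifiable from one positive example of size $n$ and height $h$ with at most $13\cdot9^hn^2$ nonadaptive membership queries. Each query has size at most $2(h+1)n$, and the running time is $9^hn^{O(1)}$.*

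*Proof.* By (W), Lemma 1 and the Note, *VISIT*$(\square,T)$ exactly identifies the target. Define a list of trees by induction on height:
$$\mathcal R(H)=\bigcup_{F\text{ subtree of }H}\Big(\{F\}\cup\mathcal S(F)\cup\bigcup_{y,z}\{E_{y,z}[G]:G\in\mathcal R(F_{y,z})\}\Big),$$
where $y,z$ range over the non-root vertices of $F$. Whatever the target, every query of *VISIT*$(D,H)$ is $D[G]$ for some $G\in\mathcal R(H)$. It suffices to ask $\mathcal R(T)$ in advance.

The subtrees at any one depth of $F$ are disjoint. Hence
$$\sum_y\Phi(F_y)\le\Phi(F)\sum_{e\ge1}3^{-e}=\tfrac12\Phi(F).$$
Since $\Phi(F_{y,z})^2\le\Phi(F_y)\Phi(F_z)$, it follows that
$$\sum_{y,z}\Phi(F_{y,z})^2\le\tfrac14\Phi(F)^2.$$
The same bound on $\sum_y\Phi(H_y)$ gives
$$\sum_{F\text{ subtree of }H}\Phi(F)^2\le\tfrac54\Phi(H)^2 .$$
Finally, $1+|\mathcal S(F)|\le7\Phi(F)^2$. Induction on height now yields
$$|\mathcal R(H)|\le\tfrac54\big(7+\tfrac{13}4\big)\Phi(H)^2\le13\,\Phi(H)^2 .$$
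This count includes repetitions, so it also gives the time bound. A query consists of at most $h$ contexts $E_{y,z}$ and one innermost tree, each of size at most $2n$. $\square$

**Corollary 1** *Let $|\Lambda|\ge2$ and fix $h\ge1$. For examples of size at most $n$ and height at most $h$, the worst-case nonadaptive query complexity of both $\mathcal{OTT}_\Lambda$ and $z\mathcal{OTT}_\Lambda$ is $\Theta(n^2)$, with or without restricted subset queries.*

For tall examples we need to replace many nested contexts by a single one. The vertices of a tree $F$ that have the same Strahler number as its root form a path $p_0,p_1,\dots$ starting at the root. We call it the *trunk*. Subtrees rooted off the trunk are *low*. Let $C_e$ be the context obtained from $F$ by deleting everything strictly below $p_e$ and making $p_e$ the hole.

**Lemma 2** *Let $D$ be a probe for $v$ and let $F\in L_v$. Let $u$ be a descendant of $v$ such that no low subtree of $F$ is in $L_u$, and let $W$ be a witness for $u$. Then $D[C_e[W]]$ is positive for some $e$. For the least such $e$, the context $D[C_e]$ is a probe for $u$.*

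*Proof.* A match of $t_v$ in $F$ sends $u$ to the trunk. So there is a least $e$ for which $t_v$ has a match $\psi$ in some tree $C_e[G_0]$ with $\psi(u)=p_e$. By (M1), $D[C_e]$ satisfies (P1).

We claim that, for $c<e$, no match $\varphi$ of $t_*$ in any tree $D[C_c[G]]$ has $\varphi(u)=p_c$. Suppose otherwise, and let $v=v_0,\dots,v_k=u$ be the path in $t_*$. By (P2) for $D$, we can write
$$\varphi(v_j)=p_{c_j},\qquad\psi(v_j)=p_{e_j},$$
where $e_0=0$ and $c_k<e_k$. Let $j$ be least with $c_j\le e_j$. If $j=0$, then $\varphi$ restricts to a match of $t_v$ in $C_c[G]$, contradicting the choice of $e$.

Otherwise $e_{j-1}<c_{j-1}<c_j\le e_j$. Under $\psi$, the vertex $v_j$ lies at least two levels below its parent. It is therefore a child port of a variable $x$ whose block contains $p=p_{e_{j-1}+1}$. The only vertices that $\psi$ sends into the subtree at $p$ are child ports of $x$ and their descendants. On the other hand, $\varphi$ sends all child ports of $x$ below $p_{c_{j-1}}$, and hence below $p$.

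Use $\varphi$ on the child ports of $x$ and their descendants, and $\psi$ on the rest of $t_v$. This is a match of $t_v$ in $C_c[G]$ that sends $u$ to $p_c$, again a contradiction. The claim follows.

In a match in $D[C_e[G]]$, the vertex $u$ goes into $C_e[G]$. It cannot go into a low subtree of $C_e$, and by the claim it cannot go to $p_c$ with $c<e$. This proves (P2). For $c<e$, the same argument would force $u$ strictly below the root of $W$ in $D[C_c[W]]$. Since $W$ is a witness, that tree is negative. Thus $e$ is the index in the statement. $\square$

**Theorem 4** *Let $|\Lambda|\ge2$, and let the positive example have size $n$ and Strahler number $s$. Every term tree in $\mathcal{OTT}_\Lambda$ is exactly identifiable with membership queries of at most $6s+2$ pieces each. This can be done adaptively in polynomial time, or nonadaptively in time $n^{O(s)}$.*

*Proof.* We visit the target from the root downward. At each vertex $u$ we maintain:

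- a witness for $u$;
- a *base* $(D,F)$, consisting of a probe and a witness for $u$ or one of its ancestors;
- an index $e$ such that $D[C_e]$ is a probe for $u$, where $C_e$ is taken in $F$.

All witnesses are subtrees of $T$. At the root we take $D=\square$ and $e=0$, and find $F$ by (W).

Apply Lemma 1 to the probe and witness for $u$. This gives the items of $u$ and, for each child $u_j$, a probe $D_j$ and a subtree of $T$ in $L_{u_j}$. Ask $D_j[G]$ for all low subtrees $G$ of $F$.

If one of them is positive, a smallest such $G$ is a witness for $u_j$ by (W). We continue at $u_j$ with the new base $(D_j,G)$ and index $0$.

If none is positive, then no low subtree of $F$ is in $L_{u_j}$ by (P1). We find a witness for $u_j$ using $D_j$ and (W), keep the base $(D,F)$, and find the new index by Lemma 2.

The target has at most $n$ vertices, so the procedure takes polynomial time. It is correct by Lemma 1 and the Note.

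Each change of base lowers the Strahler number of $F$. Along any path of the target there are therefore at most $s-1$ changes. Each adds to $D$ a context $C_e$, which has at most two pieces, and a context $E_{y,z}$, which has at most four. Thus $D$ always has at most $6(s-1)$ pieces.

Every query has the form $D[C_e[S]]$, where $S$ is a subtree of $T$, a tree $E_{y,z}[G]$ with $G$ a subtree of $T$, or one of (1)–(4). In each case $S$ has at most six pieces. The total is at most $6(s-1)+2+6=6s+2$.

Only $a$, $b$ and the labels of $T$ are used, so $O(n^2)$ different pieces can occur. The nonadaptive learner asks all $n^{O(s)}$ balanced concatenations of at most $6s+2$ of them, and then runs the procedure on the stored answers. $\square$

## 6 Conclusions

We have examined two limits on learning regular ordered term trees from one positive example, assuming at least two edge labels. For examples of bounded height, the nonadaptive query complexity is $\Theta(n^2)$. For examples of Strahler number $s$, the number of pieces needed in a query is $\Theta(s)$ in the worst case, and hence $\Theta(\log n)$ over all examples of size at most $n$. Restricted subset queries improve neither order of growth.

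Our nonadaptive learners run in polynomial time when the example has height $O(\log n)$ or bounded Strahler number, and in time $n^{O(\log n)}$ in general. We leave open whether polynomial time is possible for all examples. Theorem 2 does not rule this out, since its examples have logarithmic height and Theorem 3 applies to them.
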